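# Reshuffled Holdout Attains the Regret of Cross-Validation: Sharp Bounds for Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameter optimization selects a configuration by comparing noisy validation losses. Nagler et al. (2024) found that drawing a new holdout split for each configuration often works about as well as cross-validation (CV). They bounded the expected regret in a Gaussian model of the loss surface, but their bound grows like $\sqrt{\log J}$ in the number $J$ of configurations. Under the same assumptions, we determine the worst-case regret up to a universal constant, jointly in all parameters. For evenly spread configurations, the growing term is replaced by one that tends to zero. We then show that, on every Lipschitz loss surface, the regrets of reshuffled holdout and CV differ by $O((\log\log J)^2/\sqrt{\log J})$ under grid or random search, and that this rate is attained on grids. Consequently, reshuffling eventually gives a strict improvement on every such problem for which the regret of a fixed split does not vanish.

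## 1 Introduction

Hyperparameter optimization (HPO) estimates the generalization error of many hyperparameter configurations (HPCs) by resampling and returns the one with the best estimate. Usually all HPCs share their train-validation splits. The alternative, *reshuffling*, draws new splits for each HPC. It was studied experimentally by Lévesque (2018) and on a larger scale by Nagler, Schneider, Bischl and Feurer (2024), in whose benchmarks reshuffled holdout often came close to 5-fold CV.

Nagler et al. also derived a Gaussian limit for the validation loss surface and bounded the expected regret in that limit (their Theorem 2.2). To our knowledge this is still the best guarantee for reshuffling. Later studies are empirical (Schneider et al., 2025; Buturović, 2026), and Appendix B covers other related work. The guarantee does not account for the benchmark results. It charges reshuffling a penalty that diverges with the search budget, and an upper bound alone cannot show that one protocol beats another.

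Our contributions are the following:

1. We give an explicit regret bound under the assumptions of Nagler et al., with a lower bound that matches it up to a universal constant (Section 2.2).
2. We prove that reshuffled holdout has asymptotically the same regret as CV on each Lipschitz problem, and we find the exact uniform rate. This yields a strict improvement over fixed splits (Section 2.3).
3. We show that reshuffling can fail when the noise variance depends on the HPC, and that adding noise restores the guarantees (Section 2.4).

Section 3 discusses limitations. The proofs are in Appendix C.

## 2 Theoretical Analysis

### 2.1 Problem Statement and Setup

Write $B(x,r)$ for a closed Euclidean ball in $\mathbb R^d$ and $\mathbb B=B(0,1)$. Let $\Lambda\subset\mathbb B$ consist of $J\ge2$ candidate HPCs. Their generalization error is $\mu$, and $\lambda^*$ minimizes $\mu$ over $\Lambda$. We observe $\hat\mu=\mu+\epsilon$, select $\hat\lambda=\arg\min_\Lambda\hat\mu$, and incur the expected regret
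$$R=\mathbb E[\mu(\hat\lambda)-\mu(\lambda^*)].$$

In the model of Nagler et al., $\epsilon$ is centered Gaussian with variances $K(\lambda,\lambda)$ and covariances $\tau^2K(\lambda,\lambda')$ for $\lambda\ne\lambda'$. Here $K$ is a covariance kernel on $\mathbb B$, and $\tau\in[0,1]$ equals $1$ for fixed splits. The problem is described by constants $\kappa\ge0$, $\eta\in(0,1]$ and $m>0$:

- **(A1)** $|K(\lambda,\lambda)-K(\lambda,\lambda')|\le\kappa K(\lambda,\lambda)\|\lambda-\lambda'\|^2$ on $\mathbb B$.
- **(A2)** Every ball of radius $\eta$ contained in $\mathbb B$ meets $\Lambda$.
- **(A3)** $\mu(\lambda)-\mu(\lambda^*)\le m\|\lambda-\lambda^*\|^2$ on $\Lambda$.

Condition (A1) forces the variance $w(\lambda)=K(\lambda,\lambda)$ to be constant. It gives $|w(\lambda)-w(\lambda')|\le\kappa(w(\lambda)+w(\lambda'))\|\lambda-\lambda'\|^2$, so $w$ has derivative zero along every segment. Call the constant $\sigma^2>0$. We can then write
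$$\epsilon=\tau G+sZ,\qquad s=\sigma\sqrt{1-\tau^2},\tag{1}$$
where the $Z(\lambda)$ are i.i.d. standard normal and $G$ is an independent centered Gaussian process with kernel $K$. This process satisfies
$$\operatorname{Var}G(\lambda)\le\sigma^2,\qquad \mathbb E[(G(\lambda)-G(\lambda'))^2]\le2\kappa\sigma^2\|\lambda-\lambda'\|^2.\tag{2}$$
Our upper bounds use (A1) only through (1) and (2).

By Theorem 2.1 and Table 1 of Nagler et al., three protocols applied to the same learning problem have the following limiting noise.

| Protocol | Noise | Regret |
|---|---|---|
| fixed holdout | $G$ | $R_{\rm fix}$ |
| reshuffled holdout | $\tau G+sZ$ | $R$ |
| CV | $\tau G$ | $R_{\rm CV}$ |

For a single holdout with validation fraction $\alpha$, we have $\tau^2=\alpha$. The table also covers $M$-fold holdout, with $\tau^{-2}=1+(1-\alpha)/(M\alpha)$.

### 2.2 How Reshuffling Affects the Worst-Case Regret

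Let $a_J\sim\sqrt{2\log J}$ be the expected maximum of $J$ independent standard normals, and define
$$T=\frac{s}{a_J},\qquad \Gamma=\log\big(J(2\eta)^d\big).$$
The quantity $T$ is the scale of the gaps between the most extreme values of $sZ$. It *decreases* with $J$.

The quantity $\Gamma$ measures how many more candidates are used than (A2) requires, and it is always nonnegative (Lemma C.1). For fixed $d$, it is bounded for regular grids and almost surely $O(\log\log J)$ for random search (Appendix D). For random search, regrets are understood conditionally on $\Lambda$.

**Theorem 2.1.** *Let $U=\min\{4m,\,S+I\}$, where*
$$S=\sigma\min\Big\{3\tau\sqrt{d\log(1+\kappa)},\ 2\tau^2\sqrt{\log J}\Big\},$$
$$I=\min\Big\{sa_J,\ 2T\Gamma+Td\log\Big(1+\frac{11m}{Td}\Big)\Big\},$$
*and $I=0$ if $\tau=1$.*

*(i) Under (A1)–(A3), $R\le U$.*

*(ii) There is a universal $c>0$ such that, for all $d,\sigma,\tau,\kappa,\eta,m$ and all $J\ge(4/\eta)^d$, some problem satisfying (A1)–(A3) has $R\ge cU$.*

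Condition (A2) already implies $J\ge(2\eta)^{-d}$, so the restriction in (ii) amounts to a factor of $8$ in $\eta$. The two terms have separate meanings:

- The term $S$ is the cost of the noise shared between HPCs. Reshuffling shrinks it by at least the factor $\tau$.
- The term $I$ is the cost of the independent noise that reshuffling introduces. For grid or random search with the other parameters fixed, it is $O(\log\log J/\sqrt{\log J})$.

For comparison, with $\log_+=\max\{0,\log\}$ and constant variance, the bound of Nagler et al. reads
$$\sigma\sqrt d\,\Big[8+48\sqrt{(1-\tau^2)\log J}+48\tau\sqrt{1+\log_+(3\kappa)}-\sqrt{(1-\tau^2)\log_+\tfrac{\sigma}{2m\eta^2}}\Big].\tag{3}$$
Its last term comes from a count of candidates, so we read it in the range $(\sigma/(2m\eta^2))^{d/2}\le J$. Some restriction is needed, since for $\tau<1$ the expression is negative when $m$ is small enough.

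Throughout that range, (3) is at least $16U$. This follows from $I\le s\sqrt{2\log J}$ and $\log(1+\kappa)\le1+\log_+(3\kappa)$. Moreover, for $\tau<1$, (3) diverges as $J\to\infty$. Under grid or random search, Theorem 2.1 instead gives $\limsup R\le3\tau\sigma\sqrt{d\log(1+\kappa)}$.

### 2.3 How Reshuffling Compares with Cross-Validation

Worst cases for different protocols may occur on different problems. Our second result compares the protocols on the same problem. It needs neither convexity nor a unique minimizer, and the kernel may be degenerate.

**Theorem 2.2.** *Let $\tau<1$ and $L>0$, and set*
$$H=d\log\Big(3+\frac{3(L+\tau\sigma\sqrt{2\kappa})}{T}\Big).$$
*There are universal constants $c,C>0$ with the following properties.*

*(i) If (A1) and (A2) hold and $\mu$ is $L$-Lipschitz on $\Lambda$, then*
$$|R-R_{\rm CV}|\le C\,TH(H+\Gamma).$$

*(ii) Fix $d$, positive $\sigma,\kappa,m,L$, and $\tau\in(0,1)$. Take any sequence of candidate sets satisfying (A2) with $J\to\infty$ and $\Gamma$ bounded. For all large $J$, there are a kernel satisfying (A1) and an $L$-Lipschitz $\mu$ satisfying (A3) such that*
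$$R-R_{\rm CV}\ge c\,TH^2.$$

For grid or random search with the other parameters fixed, part (i) gives
$$R=R_{\rm CV}+O\Big(\frac{(\log\log J)^2}{\sqrt{\log J}}\Big).$$
By part (ii), even the power of $\log\log J$ is optimal for grids. Thus one model fit per HPC asymptotically achieves the regret that $M$-fold CV achieves with $M$ fits per HPC. This also settles the comparison with fixed splits for large budgets.

**Corollary 2.3.** *Fix a Lipschitz function $\mu$ on $\mathbb B$, a kernel satisfying (A1), and $\tau\in(0,1)$. Let $J\to\infty$ under (A2) with $\Gamma=O(\log\log J)$. Then either $R_{\rm fix}\to0$ and $R\to0$, or*
$$\liminf_{J\to\infty}\,(R_{\rm fix}-R)>0.$$

### 2.4 How Unequal Variances Affect Reshuffling

Condition (2) is weaker than (A1) and allows the noise level $\varsigma(\lambda)=K(\lambda,\lambda)^{1/2}$ to vary. The reshuffled noise is then $\tau G+\sqrt{1-\tau^2}\,\varsigma Z$, which is no longer of the form (1).

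**Proposition 2.4.** *Replace (A1) by (2), with $\sigma=\max_{\mathbb B}\varsigma>0$, and let $\tau<1$.*

*(i) Fix $K$ and a bounded $\mu$ on $\mathbb B$. If $J\to\infty$ under (A2) with $\Gamma=o(\log J)$, then $\varsigma(\hat\lambda)\to\sigma$ in probability.*

*(ii) Add independent $\mathcal N\big(0,(1-\tau^2)(\sigma^2-\varsigma(\lambda)^2)\big)$ noise to each reshuffled validation loss before selecting. Then Theorem 2.1(i), Theorem 2.2(i) and Corollary 2.3 hold.*

Plain reshuffling therefore ends up selecting the noisiest HPCs, whatever their quality. Equalizing the independent part of the noise removes this preference.

## 3 Discussion

The independent noise created by reshuffling has extremes of size $s\sqrt{2\log J}$. When the candidates are evenly spread, nearly the same extreme occurs in every region of the search space. Only the differences between regions affect the selection, and these are governed by the much smaller scale $T$. The remaining noise $\tau G$ is that of CV.

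**Limitations.** Like the theorem they improve, our results concern the Gaussian model and a candidate set chosen in advance. We do not bound the error of the Gaussian approximation when $J$ grows with the sample size. The convergence in Theorem 2.2 is slow, and its constants are not optimized. Its lower bound covers bounded $\Gamma$ only. The correction in Proposition 2.4 requires known variances.

**Relation to Overtuning.** Small regret does not imply an accurate validation score. Under (A1) and (A3), $\epsilon(\hat\lambda)\le\min_\Lambda\epsilon+4m$, so $\mathbb E[\mu(\hat\lambda)-\hat\mu(\hat\lambda)]\ge sa_J-4m$. The winner's score thus becomes arbitrarily optimistic while its regret approaches that of CV. This agrees qualitatively with Buturović (2026), who reports larger estimation errors for reshuffled holdout but generally similar test performance.

**Outlook.** Nagler et al. observed that reshuffling often hurts under the logloss and asked whether a modified procedure could avoid this. Proposition 2.4 offers a possible cause and a remedy, both of which need to be tested on data. Extending Theorem 2.2 to adaptive search is another open problem.

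## A Notation

| Symbol | Meaning |
|---|---|
| $\Delta$ | excess error $\mu-\mu(\lambda^*)$ |
| $\varphi,\Phi,\bar\Phi$ | standard normal density, distribution function and upper tail |
| $M_n,\ a_n$ | maximum of $n$ independent standard normals, and its mean |
| $Z_{(1)}\ge\dots\ge Z_{(J)}$ | ordered values of $Z$ |
| $\lesssim,\ \asymp$ | inequality and equality up to universal constants |

## B Extended Related Work

Random search with independent evaluation noise, which corresponds to $\tau=0$, is analyzed by Chia and Glynn (2013) and Han et al. (2023). Davydov and Rotar (2023) and Zhang et al. (2026) study the winner among independent variables with different laws. The advantage of high variance behind Proposition 2.4(i) is familiar from that literature. Controlling Gaussian spacings through hazard rates, as in Lemma C.2, is a standard technique; see Boucheron and Thomas (2012).

For indicators of convex sets, the functional $\mathcal D$ in Appendix C.3 is, up to sign and normalization, the total convex influence of De, Nadimpalli and Servedio. They bound it by $O(\log N)$ for one intersection of $N$ halfspaces (De et al., 2023, Proposition 69). We need a bound for arbitrary unions of cells of a convex partition, which we derive from the Brascamp–Lieb inequality.

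## C Proofs of the Main Results

Since the noise is symmetric, we take $\hat\lambda$ to *maximize* $\epsilon-\Delta$ throughout. Two candidates tie with positive probability only if they have the same $\mu$, so tie-breaking does not affect any regret.

### C.1 Auxiliary Results

We use the following standard facts; see Boucheron et al. (2013) for the first two and Brascamp and Lieb (1976) for the third.

- *Sudakov–Fernique.* If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.
- *Concentration.* The maximum of a Gaussian vector with variances at most $\sigma^2$ is $\sigma^2$-sub-Gaussian about its mean. The maximum of $N$ centered $\sigma^2$-sub-Gaussian variables has mean at most $\sigma\sqrt{2\log N}$.
- *Log-concavity.* Marginals of log-concave functions are log-concave (Prékopa). A standard Gaussian vector conditioned on a convex set has covariance at most the identity (Brascamp–Lieb).
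- *Normal hazard rate.* The function $\varphi(u)/\bar\Phi(u)$ is increasing and lies in $[u,u+1]$ for $u\ge0$.
- *Volume.* An $r$-separated subset of a ball of radius $\rho$ has at most $(1+2\rho/r)^d$ points. A maximal one is an $r$-cover and has at least $(\rho/r)^d$ points.

**Lemma C.1.** *Assume (A2). Let $x\in\mathbb B$ and $0<r\le2$, and suppose that $x\in\Lambda$ or $r\ge4\eta$. Then*
$$|\Lambda\cap B(x,r)|\ge\Big(\frac r{4\eta}\Big)^d=Je^{-\Gamma}(r/2)^d.$$
*In particular, $\Gamma\ge0$.*

*Proof.* The claim is trivial if $x\in\Lambda$ and $r<4\eta$. Otherwise put $z=(1-r/2)x$, so that $B(z,r/2)\subset\mathbb B\cap B(x,r)$. By (A2), each point of $B(z,r/4)$ is within $\eta$ of a candidate in $B(z,r/2)$. Comparing volumes gives the claim. Taking $x\in\Lambda$ and $r=2$ gives $\Gamma\ge0$. ∎

**Lemma C.2.** *Let $J\ge2$.*

*(a) $\frac12\sqrt{\log J}\le a_J\le\sqrt{2\log J}$.*

*(b) $a_J-a_n\le2\log(J/n)/a_J$ for $1\le n\le J$.*

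*(c) $\mathbb E[Z_{(1)}-Z_{(k)}]\le4\log(4k)/a_J$ for $1\le k\le J$.*

*(d) For $1\le n\le J/2$ and independent maxima, and for any $N\ge1$,*
$$\Pr\Big(M_{J-n}-M_n'>\frac{\log(J/n)}{3\sqrt{\log J}}\Big)\ge\frac1{10},\qquad \Pr\Big(M_N>\tfrac13\sqrt{\log(2N)}\Big)\ge\frac15.$$

*Proof.* (a) The upper bound is listed above. Let $k=\lfloor\log_2J\rfloor\ge\log J/\log3$, and let $g$ be standard normal in $\mathbb R^k$. The process $\langle w,g\rangle/\sqrt{2k}$, $w\in\{\pm1\}^k$, has increment variances at most $2$ and expected maximum $\sqrt{k/\pi}$. Apply Sudakov–Fernique and $\pi\log3<4$.

(b) Let $W$ be the gap between the two largest of $k\ge2$ independent standard normals. By exchangeability, $a_k-a_{k-1}=\mathbb EW/k$. The density of $W$ at $w\ge0$ is
$$k(k-1)\int\varphi(x+w)\varphi(x)\Phi(x)^{k-2}\,dx.$$
It is log-concave, so $W$ has an increasing hazard rate. Integration by parts shows that the density at $0$ equals $\int kx\varphi(x)\Phi(x)^{k-1}dx=a_k$. Hence $\mathbb EW\le1/a_k$, and $a_k^2-a_{k-1}^2\le2/k$. Summing gives $a_J(a_J-a_n)\le a_J^2-a_n^2\le2\log(J/n)$.

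(c) If $k>J/2$, the left side is at most $2a_J\le4\log J/a_J$. Otherwise fix $n=\lfloor J/(2k)\rfloor\ge J/(4k)$ indices. With probability at least $1/2$, none of them carries one of the $k$ largest values. This event is independent of the order statistics. Thus $a_J-a_n\ge\frac12\mathbb E[Z_{(1)}-Z_{(k)}]$, and (b) applies.

(d) Let $x=\log(J/n)/(3\sqrt{\log J})$, and define $y$ by $\bar\Phi(y)=1/(2n)$. Then $0\le y\le\sqrt{2\log J}$ and $x+y+1\le3\sqrt{\log J}$. The hazard rate bound gives
$$\bar\Phi(y+x)\ge\bar\Phi(y)e^{-x(x+y+1)}\ge\frac1{2J}.$$
Therefore $\Pr(M_{J-n}>y+x)\ge1-e^{-1/4}>1/5$, while $\Pr(M_n'\le y)\ge1/2$. The second claim follows from the same display with $n=1$ and $J=2N$. ∎

**A family of kernels.** The lower bounds in both theorems use the following construction. Let $0<r\le1/16$, $0\le\theta\le1$ and $1\le N\le\lceil(8r)^{-d}\rceil$. Choose $2r$-separated points $x_1,\dots,x_N$ in $B(e_1/2,1/4)$, where $e_1$ is a unit vector. With independent standard normals $g_0,\dots,g_N$, set
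$$\vartheta_i(\lambda)=\theta\min\{1,(2-2\|\lambda-x_i\|/r)_+\},$$
$$G(\lambda)=\sigma\Big[g_0\cos\Big(\sum_{i=1}^N\vartheta_i(\lambda)\Big)+\sum_{i=1}^Ng_i\sin\vartheta_i(\lambda)\Big].\tag{4}$$
At most one $\vartheta_i$ is nonzero at any point. Hence the coefficient vector $u(\lambda)$ of $G(\lambda)/\sigma$ has norm one and is $(2\theta/r)$-Lipschitz. Since $1-K(\lambda,\lambda')/\sigma^2=\frac12\|u(\lambda)-u(\lambda')\|^2$, (A1) holds whenever $\kappa\ge2\theta^2/r^2$.

Outside the balls $B(x_i,r)$, and in particular on $B(0,1/8)$, we have $G=\sigma g_0$. On the $i$th *plateau* $B(x_i,r/2)$, we have $G=\sigma(g_0\cos\theta+g_i\sin\theta)$. We write $i^*$ for the index of the largest of $g_1,\dots,g_N$.

### C.2 Proof of Theorem 2.1

#### Upper Bound

By (A3), $R\le4m$. For $0<\delta\le4m$, let $\Lambda_\delta=\{\lambda\in\Lambda:\Delta(\lambda)\le\delta\}$ and $n=|\Lambda_\delta|$. The definition of $\hat\lambda$ gives
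$$\Delta(\hat\lambda)\le\delta+\max_\Lambda\epsilon-\max_{\Lambda_\delta}\epsilon.\tag{5}$$
Jensen's inequality, applied conditionally on $Z$, gives $\mathbb E\max_{\Lambda_\delta}\epsilon\ge sa_n$. We claim that
$$\mathbb E\max_\Lambda\epsilon\le sa_J+S.\tag{6}$$

First, the increments of $\epsilon$ have variance at most $2s^2+4\tau^2\sigma^2=2\sigma^2(1+\tau^2)$. Comparison with independent variables yields
$$\mathbb E\max_\Lambda\epsilon-sa_J\le\sigma a_J\big(\sqrt{1+\tau^2}-\sqrt{1-\tau^2}\big)\le\sqrt2\,\sigma\tau^2a_J\le2\sigma\tau^2\sqrt{\log J}.$$

Second, $\mathbb E\max\epsilon\le sa_J+\tau\,\mathbb E\max G$, so it remains to show $\mathbb E\max_\Lambda G\le3\sigma\sqrt{d\log(1+\kappa)}$. Compare $G$ with $\sigma\sqrt{2\kappa}\langle g,\lambda\rangle$, where $g$ is standard normal in $\mathbb R^d$. This shows that the expected maximum of $G$ over the candidates in a ball of radius $r$ is at most $r\sigma\sqrt{2\kappa d}$.

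If $\kappa\le8$, take $r=1$ and use $2\kappa\le9\log(1+\kappa)$. If $\kappa>8$, cover $\mathbb B$ by at most $(1+2\sqrt\kappa)^d\le(1+\kappa)^d$ balls of radius $\kappa^{-1/2}$. Concentration of the local maxima gives
$$\mathbb E\max_\Lambda G\le\sigma\sqrt{2d}+\sigma\sqrt{2d\log(1+\kappa)}\le3\sigma\sqrt{d\log(1+\kappa)}.$$
This proves (6).

By (5) and (6), $R\le S+\delta+s(a_J-a_n)$. Letting $\delta\to0$ gives $R\le S+sa_J$, which settles the case $\tau=1$. For $\tau<1$, apply Lemma C.1 at $\lambda^*$ with $r=\sqrt{\delta/m}$. Together with (A3), it gives $\log(J/n)\le\Gamma+\frac d2\log(4m/\delta)$. By Lemma C.2(b),
$$R\le S+2T\Gamma+\delta+Td\log(4m/\delta).$$
Choose $\delta=\min\{Td,4m\}$ and put $x=4m/(Td)$. The last two terms sum to $Tdx$ if $x\le1$, and to $Td(1+\log x)$ otherwise. In both cases the sum is at most $Td\log(1+ex)$. Since $4e<11$, part (i) follows.

#### Lower Bound for the Independent Noise

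Let $\Lambda^\circ$ be a maximal $\eta$-separated subset of $\mathbb B$ containing $0$. It satisfies (A2), and $|\Lambda^\circ|\le(3/\eta)^d\le3J/4$. In this step and the next, we enlarge it to $J$ candidates and take
$$\mu(\lambda)=\min\{m\|\lambda\|^2,\delta\},$$
which satisfies (A3) with $\lambda^*=0$. The assumption on $J$ gives $\Gamma\ge d\log8$.

Suppose $\tau<1$. Take $K\equiv\sigma^2$ and $\delta=\min\{m,I\}/100$, and place all additional candidates outside $B(0,1/2)$. Let $n$ be the number of candidates with $\mu<\delta$. These have norm below $r=\sqrt{\delta/m}\le1/10$, so $n\le\max\{1,(3r/\eta)^d\}$. Using $\Gamma-d\log3\ge\Gamma/3$, we obtain
$$\log(J/n)\ge\min\Big\{\log J,\ \frac\Gamma3+\frac d2\log\frac m{4\delta}\Big\}\ge\log2.\tag{7}$$

The first expression in $I$ gives $100\delta\le Ta_J^2\le2T\log J$. Since $1+\frac{11m}{Td}\le(1+\frac{44\delta}{Td})\frac m{4\delta}$, the second gives
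$$100\delta\le2T\Gamma+44\delta+Td\log\frac m{4\delta}.$$
With (7), these inequalities imply $6\delta\le T\log(J/n)$. By Lemma C.2(a), $\delta/s\le\log(J/n)/(3\sqrt{\log J})$. As $G$ is constant in $\lambda$, Lemma C.2(d) shows that $\mu(\hat\lambda)=\delta$ with probability at least $1/10$. Hence
$$R\ge\min\{m,I\}/1000.\tag{8}$$
For $\tau=1$, (8) is trivial.

#### Lower Bound for the Shared Noise

Suppose $S>0$. Use the kernel (4) with $r=1/(16\sqrt{1+\kappa})$ and $\theta=r\sqrt{\kappa/2}$. Put
$$v=\tau\sigma\sin\theta\asymp\tau\sigma\sqrt{\frac{\kappa}{1+\kappa}},\qquad h_0=\min\{d\log(4+4\kappa),\log J\}\ge d,$$
$$h=\min\{h_0,v^2/T^2\},\qquad N=\lfloor e^{h/72^2}\rfloor,$$
where division by $T=0$ gives $\infty$. Then $N\le(4+4\kappa)^{d/2}=(8r)^{-d}$, as required. Also $N\le J/4$, because $N^3\le J$ and $J\ge4$. We can therefore place at least $\lfloor J/(4N)\rfloor\ge J/(8N)$ of the additional candidates on each plateau.

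By Lemma C.2(d), with probability at least $1/10$ we have both $g_0\le0$ and $g_{i^*}>\frac13\sqrt{\log(2N)}\ge\sqrt h/216$. Conditionally on the $g_i$, Lemma C.2(b) and Markov's inequality show that
$$s\Big(\max_\Lambda Z-\max_{\Lambda\cap B(x_{i^*},r/2)}Z\Big)\le4T\log(8N)$$
with probability at least $1/2$. Since $Th\le v\sqrt h$, we conclude that with probability at least $1/20$,
$$Y:=\max_\Lambda\epsilon-\max_{\Lambda\cap B(0,1/8)}\epsilon\ \ge\ \frac{v\sqrt h}{216}-4T\Big(\log8+\frac h{72^2}\Big)\ \ge\ \frac{v\sqrt h}{300}-9T.$$

Next we check that $S\lesssim v\sqrt h+Td$, using $v\sqrt h=\min\{v\sqrt{h_0},v^2/T\}$.

- If $\kappa\le1$, then $S\lesssim v\sqrt d\le\min\{v\sqrt{h_0},\,v^2/T+Td\}$.
- If $\kappa>1$, then $v\asymp\tau\sigma$, so $S\lesssim v\sqrt{h_0}$. Also $S\le4\tau^2\sigma a_J\lesssim v^2/T$, because $T\le\sigma/a_J$.

Moreover $Td\le4I$, since $\Gamma\ge d$ and $sa_J=Ta_J^2\ge Td/4$. Hence there are universal $c_1,C_1>0$ such that $Y\ge c_1S-C_1I$ with probability at least $1/20$.

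#### Combining the Examples

If $c_1S\le2C_1I$, then (8) proves part (ii). Otherwise use the second example with $\delta=\min\{m/64,c_1S/4\}$. When $Y>\delta$, the selected candidate lies outside $B(0,1/8)$ and has $\mu=\delta$. Thus $R\ge\delta/20\gtrsim\min\{m,S\}\gtrsim U$. ∎

### C.3 Proof of Theorem 2.2

A small change in a loss surface can move its minimizer far away. We therefore express the regret as a linear functional of the *optimal value* and prove that this functional is stable.

For $X$ standard normal in $\mathbb R^q$, define
$$\mathcal Df=\mathbb E[(\|X\|^2-q)f(X)],\qquad \|f\|_*=\mathbb E|f(X)|+|\mathcal Df|.$$
Then $\mathcal D1=0$ and $\|\cdot\|_*$ is a seminorm. For Lipschitz $f$, Gaussian integration by parts gives $\mathcal Df=\mathbb E\langle X,\nabla f(X)\rangle$.

**Lemma C.3.** *Let $\phi=f_1-f_2$, where each $f_i$ is a maximum of at most $N$ affine functions and $N\ge2$.*

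*(a) $\|\phi\|_*\lesssim(\log N)\sup|\phi|$.*

*(b) If $|\phi(x)|\le\max_{i\le N^2}|\langle w_i,x\rangle|$ for all $x$, with $\|w_i\|\le\beta$, then $\|\phi\|_*\lesssim\beta(\log N)^{3/2}$.*

*Proof.* Let $A$ be convex with $p=\Pr(X\in A)>0$, and let $\bar x=\mathbb E[X\mid X\in A]$. Jensen's inequality gives $e^{\|\bar x\|^2/2}=\mathbb Ee^{\langle\bar x,X\rangle}\ge pe^{\|\bar x\|^2}$, so $\|\bar x\|^2\le2\log(1/p)$. By Brascamp–Lieb, $\mathbb E[\|X\|^2\mid X\in A]\le q+\|\bar x\|^2$. Therefore
$$\mathcal D\mathbf 1_A\le2p\log(1/p).$$

Now let $E$ be a union of cells of a partition of $\mathbb R^q$ into $k$ convex sets. The entropy of the partition is at most $\log k$, so summing the last inequality gives $\mathcal D\mathbf 1_E\le2\log k$. The same holds for $E^c$, and $\mathcal D\mathbf 1_{E^c}=-\mathcal D\mathbf 1_E$. Hence
$$|\mathcal D\mathbf 1_E|\le2\log k.\tag{9}$$

Partition $\mathbb R^q$ according to the first maximizing index in $f_1$ and in $f_2$. This gives at most $N^2$ convex cells, and $\phi$ is affine on each. Splitting each cell by whether $\phi>u$ shows that (9) applies to $E=\{\phi>u\}$ with $k\le2N^2$. The truncation of $\phi$ to $[-t,t]$ is $\phi_t=-t+\int_{-t}^t\mathbf 1\{\phi>u\}\,du$. Thus
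$$\|\phi_t\|_*\le t+4t\log(2N^2),$$
which proves (a).

For (b), assume $\beta>0$ and take $t=\beta\sqrt{6\log N}$. A standard normal $g$ satisfies $\mathbb E(|g|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$. Hence
$$\mathbb E(\phi-\phi_t)^2\le N^2\beta^2N^{-3}=\beta^2/N.$$
The function $\phi-\phi_t$ depends only on an orthogonal projection $PX$ of rank $q'\le2N$. In $\mathcal D(\phi-\phi_t)$ we may therefore replace $\|X\|^2-q$ by $\|PX\|^2-q'$, which has variance at most $4N$. Cauchy–Schwarz gives $\|\phi-\phi_t\|_*\le3\beta$. ∎

#### Reduction to Optimal Values

Write $\tau G(\lambda)=\langle u_\lambda,X\rangle$ on $\Lambda$, with $X$ independent of $Z$. By (2), $\|u_\lambda-u_{\lambda'}\|\le b\|\lambda-\lambda'\|$, where $b=\tau\sigma\sqrt{2\kappa}$. For $y\in\mathbb R^\Lambda$, let
$$f_y(x)=\max_{\lambda\in\Lambda}\{\langle u_\lambda,x\rangle-y(\lambda)\}.$$
If $\lambda(x)$ attains the maximum, then $\nabla f_y(x)=u_{\lambda(x)}$ almost everywhere. It follows that
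$$\mathbb E\,y(\lambda(X))=\mathcal Df_y-\mathbb Ef_y(X).\tag{10}$$

Put $V=s(Z_{(1)}-Z)\ge0$. CV corresponds to $y=\Delta$. Conditionally on $Z$, reshuffled holdout corresponds to $y=\Delta+V$. With $\phi=f_\Delta-f_{\Delta+V}$, (10) gives
$$R-R_{\rm CV}=-\mathbb E_Z[\mathcal D\phi]+\mathbb E[\phi(X)-V(\hat\lambda)].$$
Since $f_{\Delta+V}(X)\le f_\Delta(X)-V(\hat\lambda)$, we have $0\le V(\hat\lambda)\le\phi(X)$. Hence
$$|R-R_{\rm CV}|\le\mathbb E_Z\|f_\Delta-f_{\Delta+V}\|_*.\tag{11}$$

#### Coarsening the Shared Noise

Applying Lemma C.3 directly would cost a factor $\log J$, so we first reduce the number of affine pieces by chaining. Let $r=T/(T+L+b)$, so that $H=d\log(3/r)\ge1$. For $k\ge0$, let $P_k$ be a maximal $2^{-k}r$-separated subset of $\Lambda$, and let $\pi_k:\Lambda\to P_k$ be a nearest-point map. Then $|P_k|\le e^{(k+1)H}$. The function
$$f_y^k(x)=\max_{\lambda\in\Lambda}\{\langle u_{\pi_k\lambda},x\rangle-y(\lambda)\}$$
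is a maximum of $|P_k|$ affine functions, and it equals $f_y$ for large $k$. Furthermore,
$$|f_y^{k+1}(x)-f_y^k(x)|\le\max_{\lambda}|\langle u_{\pi_{k+1}\lambda}-u_{\pi_k\lambda},x\rangle|.$$
The right side involves at most $|P_k||P_{k+1}|$ vectors, each of norm at most $2^{1-k}br$. By Lemma C.3(b), uniformly in $y$,
$$\|f_y-f_y^0\|_*\lesssim\sum_{k\ge0}2^{-k}br\,((k+2)H)^{3/2}\lesssim TH^{3/2}.\tag{12}$$

#### Removing the Independent Noise

For $p\in P_0$, the cell $\pi_0^{-1}(p)$ has diameter at most $2r$ and contains $\Lambda\cap B(p,r/3)$. By Lemma C.1, its size $n_p$ is at least $Je^{-\Gamma}(r/6)^d\ge Je^{-\Gamma-2H}$.

Let $Q_p$ be the rank, from the top among all $J$ values, of the largest value of $Z$ in this cell. Then $\mathbb EQ_p=(J+1)/(n_p+1)\le J/n_p$. So $Q=\max_pQ_p$ satisfies $\mathbb EQ\le e^{\Gamma+3H}$.

Every cell contains a candidate with $V\le\xi:=s(Z_{(1)}-Z_{(Q)})$. Ranks are independent of order statistics, so Lemma C.2(c) and Jensen's inequality give
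$$\mathbb E\xi\le4T\log(4\,\mathbb EQ)\lesssim T(H+\Gamma).$$
Within a cell, $\Delta$ varies by at most $2Lr\le2T$. Therefore $0\le f_\Delta^0-f_{\Delta+V}^0\le\xi+2T$ everywhere, and Lemma C.3(a) gives
$$\mathbb E_Z\|f_\Delta^0-f_{\Delta+V}^0\|_*\lesssim TH(H+\Gamma).$$
Together with (11) and (12), this proves part (i).

#### An Example Attaining the Rate

All statements in this step are for large $J$. We have $T\to0$ and $H\sim d\log(1/T)$. Also $\eta=O(J^{-1/d})$ is smaller than any fixed power of $T$.

Use the kernel (4) with
$$r=T^{1/4},\qquad\theta=T^{3/4},\qquad N=\lceil(8r)^{-d}\rceil.$$
It satisfies (A1), because $2\theta^2/r^2=2T\le\kappa$. Define $z$ by $\bar\Phi(z)=1/N$, so that $z^2\sim2\log N\sim H/2$. Put
$$v=\tau\sigma\sin\theta,\qquad\delta=vz=T^{3/4+o(1)},\qquad\rho=\sqrt{\delta/m}.$$

There are at least $(80\rho)^{-d}$ points in $B(0,1/16)$ that are $5\rho$-separated. Move each to a candidate within distance $\eta\le\rho$. The $\rho$-balls around these candidates are disjoint and lie in $B(0,1/8)$. One of them, whose center we call $\lambda^*$, contains
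$$n_0\le J(80\rho)^d=JT^{3d/8+o(1)}$$
candidates. Set $\mu=\min\{m\|\lambda-\lambda^*\|^2,\delta\}$. It satisfies (A3) and has Lipschitz constant $2\sqrt{m\delta}\le L$.

By Lemma C.1, we can mark $n_1=\lceil Je^{-\Gamma}(r/4)^d\rceil=JT^{d/4+o(1)}$ candidates on each plateau. Let $\zeta$ be the maximum of $sZ$ over the marked candidates of plateau $i^*$, minus its maximum over $\Lambda\cap B(\lambda^*,\rho)$. Then $\zeta$ is independent of $(g_i)$ and has the law of $s(M_{n_1}-M'_{n_0})$. We have $\log(n_1/n_0)\ge(1/8-o(1))H$ and $\log n_1\sim\log J$. Parts (a), (b) and (d) of Lemma C.2 therefore give
$$\Pr(\zeta>TH/50)\ge\tfrac1{10},\qquad\mathbb E(-\zeta)_+=s(a_{n_0+n_1}-a_{n_1})=o(T).\tag{13}$$

Subtracting the constant $\tau\sigma g_0$ from the noise does not affect the selection. What remains of $\tau G$ is zero outside the balls $B(x_i,r)$. Inside the $i$th ball, it differs from $\tau\sigma g_i\sin\vartheta_i$ by at most $\sigma\theta^2|g_0|$. This error is at most $T$, except on an event of probability $o(T)$.

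Off that event, CV can miss $\lambda^*$ only if $vg_{i^*}\ge\delta-T$. Reshuffled holdout has regret $\delta$ whenever $vg_{i^*}+\zeta>\delta+T$. With $\Psi(x)=\Pr(vM_N>\delta-x)$, we obtain
$$R-R_{\rm CV}\ge\delta\,\mathbb E[\Psi(\zeta-T)-\Psi(T)]-o(T).\tag{14}$$

It remains to bound the density $N\varphi\Phi^{N-1}$ of $M_N$.

- Above $z$, it is at most $N\varphi(z)\le z+1$.
- Below $z$, it is at most $\varphi/\bar\Phi\le z+1$, because $N\bar\Phi\Phi^{N-1}\le1$.
- On $[z-1/z,z]$, it is at least $e^{-8}z$, because $N\varphi\ge z$ and $\bar\Phi\le e^2/N$ there.

Thus $0\le\Psi'\le2z/v$ everywhere, and $\Psi'\ge e^{-8}z/v$ on $[0,v/z]$. This interval contains $[0,TH]$. By (13), $\mathbb E(2T-\zeta)_+\le3T$. Since $\delta z/v=z^2$, (13) and (14) yield
$$R-R_{\rm CV}\ge z^2\Big[\frac{e^{-8}}{10}\Big(\frac{TH}{50}-2T\Big)-6T\Big]-o(T)\ge cTH^2.$$
This proves part (ii). ∎

### C.4 Proof of Corollary 2.3

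By (2) and Kolmogorov's criterion, we may take $G$ continuous on $\mathbb B$. Normalize $\min_{\mathbb B}\mu=0$. For $t>0$ and $g\in C(\mathbb B)$, define
$$\psi_g(t)=\max_{\mathbb B}(g-t\mu),\qquad F(t)=\mathbb E\psi_G(t),\qquad F_J(t)=\mathbb E\max_\Lambda(G-t\mu).$$
All three are convex in $t$. Since $\eta\to0$, dominated convergence gives $F_J\to F$ pointwise. Also, $-F_J'(t)$ is the mean of $\mu$ at the maximizer of $G-t\mu$ over $\Lambda$. Hence
$$R_{\rm fix}-R_{\rm CV}=F_J'(1/\tau)-F_J'(1)\ge0.$$
Theorem 2.2 gives $R-R_{\rm CV}\to0$. It therefore suffices to show that $\liminf(R_{\rm fix}-R_{\rm CV})=0$ implies $R_{\rm fix}\to0$.

In that case $F$ is affine on $[1,1/\tau]$. The quantity
$$\psi_g(1)+\psi_g(1/\tau)-2\psi_g\big((1+1/\tau)/2\big)$$
is nonnegative, continuous in $g$, and has mean zero at $g=G$. So it vanishes on the support of the law of $G$, and $\psi_g$ is affine on $[1,1/\tau]$ for every $g$ in the support.

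The support of a centered Gaussian law on $C(\mathbb B)$ is a linear subspace, and $\psi_g(ut)=u\psi_{g/u}(t)$. Thus $\psi_g$ is affine on $[u,u/\tau]$ for every $u>0$, and hence on $(0,\infty)$. It is bounded by $\sup|g|$ in absolute value, so it is constant. Then $F$ is constant, and
$$R_{\rm fix}\le-F_J'(1)\le2\big(F_J(1/2)-F_J(1)\big)\to0.\qquad∎$$

### C.5 Proof of Proposition 2.4

(i) Fix $0<\varepsilon<\sigma/2$. By (2), $\varsigma$ is continuous. Since $\Gamma=o(\log J)$ implies $\eta\to0$, Lemma C.1 shows that $\{\varsigma\ge\sigma-\varepsilon\}$ contains $J^{1-o(1)}$ candidates. The maximum of $\varsigma Z$ over them is at least $(\sigma-\varepsilon-o_P(1))\sqrt{2\log J}$. Over the candidates with $\varsigma\le\sigma-2\varepsilon$, it is at most $(\sigma-2\varepsilon+o_P(1))\sqrt{2\log J}$. The gap diverges, while $\sup_{\mathbb B}|\tau G-\mu|$ is almost surely finite. Hence $\Pr(\varsigma(\hat\lambda)\le\sigma-2\varepsilon)\to0$.

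(ii) After the addition, the noise has the form (1) with $G$ satisfying (2). The proofs of the three statements use nothing else about the noise. ∎

## D Additional Results on Random HPC Grids

Nagler et al. show that random search achieves $\eta$ of order roughly $J^{-1/(2d)}$, which gives only $\Gamma=O(\log J)$. We need the sharper rate known from the theory of random coverings (e.g., Reznikov and Saff, 2016), and include its short proof.

**Lemma D.1.** *Let the candidates be i.i.d. on $\mathbb B$ with density at least $p_0/\operatorname{vol}(\mathbb B)$, where $p_0>0$. Almost surely, for all large $J$, (A2) holds with*
$$\eta=2\Big(\frac{3\log J}{p_0J}\Big)^{1/d},\qquad\text{so that}\qquad\Gamma=\log\frac{3\cdot4^d\log J}{p_0}.$$

*Proof.* Let $J$ be large enough that $\eta<1$. A maximal $\eta/2$-separated subset of $B(0,1-\eta)$ has at most $(4/\eta)^d\le2^dJ$ points. Every $\eta$-ball in $\mathbb B$ contains the $\eta/2$-ball around one of them. Each of these smaller balls contains no candidate with probability at most $\exp(-Jp_0(\eta/2)^d)=J^{-3}$. So (A2) fails with probability at most $2^dJ^{-2}$, and the Borel–Cantelli lemma applies. ∎
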